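# Limit Laws for the Condition Number of Gaussian Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the pairwise perturbation algorithm is controlled by a tensor condition number, the ratio of the largest to the smallest norm of a contraction with unit vectors along all modes but the first. We determine this number for tensors with independent Gaussian entries, any fixed order, and large comparable dimensions. It becomes finite when the first dimension exceeds the dimension of the product of the remaining unit spheres. Just past this threshold it is exponentially large, and we find its limiting distribution. When the excess is proportional to the dimensions, it converges to a constant given by an explicit formula. These results are tensor analogues of the laws of Edelman and of Bai and Yin.

## 1. Introduction

Ma and Solomonik [6] bound the relative error of pairwise perturbation, an approximate form of alternating least squares, in terms of a tensor condition number $\kappa$. They relate perfectly conditioned tensors to the Hurwitz problem and observe that large equidimensional tensors have $\kappa=\infty$. They do not ask what $\kappa$ is for a typical tensor of a given shape. For Gaussian matrices the answer is classical, both in the tall case [9, 1] and in the square case [4].

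We answer the question for Gaussian tensors of order $N\ge3$ and size $s_1\times\cdots\times s_N$. The answer depends on the *excess* $k=s_1-\sum_{i\ge2}(s_i-1)$.

- If $k$ is proportional to the dimensions, $\kappa$ converges to an explicit constant (Theorem 3.3).
- If $k\le0$, then $\kappa=\infty$ with high probability. If $k$ is positive and sublinear, $\log\kappa$ is asymptotic to an explicit multiple of $s_1/k$ (Theorem 4.2).
- If $k\ge1$ is fixed, $\kappa$ has a Fréchet limit law with an explicit normalization (Theorem 4.5).

For example, a $3s\times s\times s$ tensor has $\kappa\to29.0$, while a $(2s-1)\times s\times s$ tensor has $\kappa$ of order $s2^s$.

The numerator of $\kappa$ is the spectral norm, which is well studied. Subag [12] computed its limit, assuming that certain free energies converge. Dartois and McKenna [3] and Stojnic [11] proved upper bounds, and Bates and Sohn [2] obtained the limit unconditionally for equal dimensions. Our argument recovers Subag's value as a by-product.

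Our contribution concerns the denominator, which is the least residual of a system of random multilinear equations. The usual application of Gordon's inequality [5] bounds it below by about $\sqrt{s_1}-\sum_{i\ge2}\sqrt{s_i}$, which is vacuous even for size $4s\times s\times s$. For polynomial systems on one sphere, Montanari and Subag [7] give bounds of this type, and Urbani [15] gives nonrigorous predictions. We know of no earlier determination of the limit or of the limit law.

Several ideas are borrowed. The use of exponential moments in Gordon's inequality is due to Stojnic [10, 11]. Our matching bound adapts Subag's multi-samplable overlaps [12] to a least squares objective. The second moment calculations are related to Subag's count of zeros of random systems [13]. Subag and Zeitouni [14] used a small independent perturbation to obtain Poisson statistics, as we do in Section 4.2.

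## 2. Background

This section fixes notation and states the Gaussian inequalities that we use.

### 2.1. Notation and Definitions

The order $N\ge3$ is fixed, and $m=N-1$. The dimensions depend on a parameter $n\to\infty$, with $s_i/n\to\alpha_i\in(0,\infty)$. Sums and products over $i$ run from $2$ to $N$ unless indicated otherwise. We put
$$d_i=s_i-1,\qquad d=\sum d_i,\qquad k=s_1-d .$$
Positive constants $C,c$ do not depend on $n$. *With high probability* means with probability tending to one.

Let $\Omega$ be the product of the unit spheres of $\mathbb R^{s_2},\dots,\mathbb R^{s_N}$, with uniform probability measure $\nu$. For tuples $x=(x_2,\dots,x_N)$ and $y$, write
$$X(x)=x_2\otimes\cdots\otimes x_N,\qquad Q(x,y)=\prod\langle x_i,y_i\rangle .$$
The *overlap* of $x$ and $y$ is the vector with entries $q_i=\langle x_i,y_i\rangle$.

### 2.2. Tensor Condition Number

For $\mathcal T\in\mathbb R^{s_1\times\cdots\times s_N}$, let $g(x)=\mathcal T\times_2x_2^T\cdots\times_Nx_N^T\in\mathbb R^{s_1}$. The condition number of [6] is
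$$\kappa=\sigma_{\max}/\sigma_{\min},\qquad \sigma_{\max}=\max_\Omega\|g\|,\qquad\sigma_{\min}=\min_\Omega\|g\| .$$
Throughout, $\mathcal T$ has independent standard normal entries. The coordinates of $g$ are then independent Gaussian fields with covariance $Q$.

Both $\sigma_{\max}$ and $\sigma_{\min}$ are 1-Lipschitz in $\mathcal T$, so each deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. Since $\mathbb E\sigma_{\max}\le\sum_{i=1}^N\sqrt{s_i}$ [16], we can fix $K$ such that $\mathbb P(\sigma_{\max}>K\sqrt n)\le e^{-n}$ for large $n$.

### 2.3. Gaussian Inequalities

**Lemma 2.1** (Slepian; Gordon [5]). *Let $U_{x,w}$ and $V_{x,w}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EU_{x,w}U_{x',w'}\ge\mathbb EV_{x,w}V_{x',w'}$, with equality when $x=x'$. Then $\max V$ stochastically dominates $\max U$, and $\min_x\max_wU$ stochastically dominates $\min_x\max_wV$.*

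For $a,\lambda>0$, define
$$\ell(u)=\log(1+1/u),\qquad\Psi_a(\lambda)=\min_{u>0}\big(\lambda^2u+a\,\ell(u)\big).$$
The minimizer solves $\lambda^2u(1+u)=a$. The next lemma is proved in the appendix.

**Lemma 2.2.** *If $h$ is standard normal in $\mathbb R^s$ and $s\ge2$, then for an absolute constant $C$ and all $\lambda>0$,*
$$\mathbb Ee^{\lambda\|h\|}\le Ce^{(\lambda^2+\Psi_{s-1}(\lambda))/2},\qquad\mathbb Ee^{-\lambda\|h\|}\le Ce^{-\Psi_s(\lambda)/2}.$$

## 3. Conditioning Above the Threshold

The limits of $\sigma_{\max}^2/n$ and $\sigma_{\min}^2/n$ will be
$$\Lambda_+=\inf_{u}\Big(1+\sum_{i=1}^Nu_i\Big)\sum_{i=1}^N\alpha_i\ell(u_i),\qquad
\Lambda_-=\sup_{u:\,u_1>\sum u_i}\Big(u_1-\sum u_i\Big)\Big(\alpha_1\ell(u_1)-\sum\alpha_i\ell(u_i)\Big),$$
where $u\in(0,\infty)^N$. If $\alpha_1>\sum\alpha_i$, taking $u=t\alpha$ with $t$ small shows that $\Lambda_->0$.

### 3.1. Upper Bound on the Condition Number

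**Lemma 3.1.** *For all $\lambda>0$,*
$$\mathbb Ee^{-\lambda\sigma_{\min}}\le C\exp\Big(-\tfrac12\Psi_{s_1}(\lambda)+\tfrac12\sum\Psi_{d_i}(\lambda)\Big).\tag{1}$$
*Moreover $\limsup\mathbb E\sigma_{\max}/\sqrt n\le\sqrt{\Lambda_+}$. If $\alpha_1>\sum\alpha_i$, then $\liminf\mathbb E\sigma_{\min}/\sqrt n\ge\sqrt{\Lambda_-}$.*

*Proof.* Take independent standard normals $\gamma\in\mathbb R$ and $h_i\in\mathbb R^{s_i}$. For a unit vector $w\in\mathbb R^{s_1}$, set
$$U_{x,w}=\langle w,g(x)\rangle+\sqrt m\,\gamma,\qquad V_{x,w}=\langle h_1,w\rangle+\sum\langle h_i,x_i\rangle .$$
With $q_1=\langle w,w'\rangle$, their covariances differ by $\prod_{i=1}^Nq_i+m-\sum_{i=1}^Nq_i$. This multi-affine function is nonnegative at the vertices of $[-1,1]^N$, hence on the whole cube. It vanishes when $x=x'$. Lemma 2.1 therefore gives
$$e^{m\lambda^2/2}\,\mathbb Ee^{-\lambda\sigma_{\min}}\le\mathbb Ee^{-\lambda\|h_1\|}\prod\mathbb Ee^{\lambda\|h_i\|},\qquad e^{m\lambda^2/2}\,\mathbb Ee^{\lambda\sigma_{\max}}\le\prod_{i=1}^N\mathbb Ee^{\lambda\|h_i\|}.$$
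Lemma 2.2 now yields (1). Replacing $\lambda$ by $\lambda\sqrt n$ and applying Jensen's inequality, we also get
$$\limsup\frac{\mathbb E\sigma_{\max}}{\sqrt n}\le\frac{\lambda^2+\sum_{i=1}^N\Psi_{\alpha_i}(\lambda)}{2\lambda},\qquad\liminf\frac{\mathbb E\sigma_{\min}}{\sqrt n}\ge\frac{\Psi_{\alpha_1}(\lambda)-\sum\Psi_{\alpha_i}(\lambda)}{2\lambda}.$$
The infimum of the first bound over $\lambda$ is $\sqrt{\Lambda_+}$.

For the second bound, take any $u$ for which the two factors $A,B$ in the definition of $\Lambda_-$ are positive. Choose $\lambda^2=\alpha_1/(u_1(1+u_1))$, so that $u_1$ attains $\Psi_{\alpha_1}(\lambda)$. The numerator is then at least $\lambda^2A+B\ge2\lambda\sqrt{AB}$. ∎

### 3.2. Lower Bound on the Condition Number

For $\beta>-1$, define
$$Z_\beta=\int e^{-\beta\|g(x)\|^2/2}\,d\nu(x),\qquad\text{so that}\qquad\mathbb EZ_\beta=(1+\beta)^{-s_1/2}.$$
Positive $\beta$ probes $\sigma_{\min}$, and negative $\beta$ probes $\sigma_{\max}$. Given $\xi>0$, let $\mathcal E$ be the event $\{\sigma_{\min}^2\ge\xi n\}$ if $\beta>0$, and $\{\sigma_{\max}^2\le\xi n\}$ if $\beta<0$.

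Lemma 3.2 bounds the weight, on $\mathcal E$, of many points with a common overlap. For $q\in(0,1]^m$, put $P=\prod q_i$, $v=1-P-P\sum(1-q_i)/q_i$, and
$$\Phi(q)=\frac12\sum\alpha_i\log(1-q_i)-\frac{\alpha_1}2\log\big(1+\beta(1-P)\big)-\frac{\beta P\xi}{2(1+\beta v)} .$$
Let $\Omega^r(O)$ be the set of $r$-tuples in $\Omega$ whose pairwise overlaps all lie in $O$.

**Lemma 3.2.** *We have $0\le v\le1$. Suppose that $\beta_n\to\beta\in(-1,\infty)\setminus\{0\}$ and $\Phi(q)<F$. Then there are $r\ge2$, $c>0$ and a neighborhood $O$ of $q$ such that, for large $n$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\Omega^r(O)}\prod_{a=1}^re^{-\beta_n\|g(x^a)\|^2/2}\,d\nu^{\otimes r}\Big]\le e^{rn(F-c)} .$$

*Proof.* Fix a tuple $(x^1,\dots,x^r)$. Let $R_i$ be its Gram matrix in mode $i$, and let $y_i=\frac1r\sum_ax_i^a$. By homogeneity, $\mathcal E$ implies
$$\beta\|g(y)\|^2\ge\beta\xi n\,Q(y,y).\tag{2}$$
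Given $g(y)$, the vectors $(g_j(x^a))_{a\le r}$, $j\le s_1$, are independent Gaussians with means $g_j(y)\mathbf b$ and a common covariance $\Sigma$. Here $\mathbf b$, $\Sigma$ and $Q(y,y)$ are continuous functions of the $R_i$ wherever $Q(y,y)>0$. Provided that $I+\beta_n\Sigma$ is positive definite, the conditional expectation of the integrand is
$$\det(I+\beta_n\Sigma)^{-s_1/2}\exp\Big(-\frac{\beta_n}2\|g(y)\|^2\,\mathbf b^T(I+\beta_n\Sigma)^{-1}\mathbf b\Big).\tag{3}$$

Suppose first that all overlaps equal $q$. Then
$$Q(x^a,y)=Q(y,y)=P_r:=\prod\big(q_i+(1-q_i)/r\big).$$
Hence $\mathbf b$ is the all-ones vector. The matrix $\Sigma$ has eigenvalue $v_r=1-P-r(P_r-P)$ on $\mathbf b$ and eigenvalue $1-P$ on $\mathbf b^\perp$. Both lie in $[0,1]$, so the proviso holds near this configuration. Also $P_r\to P$ and $v_r\to v$ as $r\to\infty$.

Under $\nu^{\otimes r}$ the $R_i$ are independent. Their off-diagonal entries have density $c_{s_i,r}(\det R_i)^{(s_i-r-1)/2}$, where $c_{s_i,r}$ grows polynomially in $s_i$. At overlap $q$ we have $\det R_i=(1-q_i)^{r-1}(1+(r-1)q_i)$.

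Insert (2) into (3) and integrate over $\Omega^r(O)$. Take the logarithm, divide by $rn$, let $n\to\infty$, and then shrink $O$ to $q$. The result is at most
$$\frac1{2r}\Big(\sum\alpha_i\log\det R_i-\alpha_1\log\det(I+\beta\Sigma)\Big)-\frac{\beta P_r\xi}{2(1+\beta v_r)},$$
evaluated at overlap $q$. This tends to $\Phi(q)$ as $r\to\infty$, including when $\Phi(q)=-\infty$. ∎

We apply Lemma 3.2 at a value of $\beta$ where $\mathbb E\log Z_\beta$ is just starting to separate from $\log\mathbb EZ_\beta$. The common overlap that appears there need not be identified, since $\Lambda_\pm$ are extrema over all possibilities.

**Theorem 3.3.** *In probability, $\sigma_{\max}^2/n\to\Lambda_+$. If $\alpha_1>\sum\alpha_i$, then also*
$$\sigma_{\min}^2/n\to\Lambda_-\qquad\text{and}\qquad\kappa\to\sqrt{\Lambda_+/\Lambda_-}.$$

*Proof.* By Lemma 3.1 and concentration, it suffices to prove two implications for $\xi>0$.

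- If $\mathbb E\sigma_{\min}/\sqrt n$ has a subsequential limit above $\sqrt\xi$, then $\xi\le\Lambda_-$.
- If $\mathbb E\sigma_{\max}/\sqrt n$ has a subsequential limit below $\sqrt\xi$, then $\xi\ge\Lambda_+$.

We work along the subsequence, taking $\beta>0$ in the first case and $\beta<0$ in the second. In both cases $\mathbb P(\mathcal E)\to1$.

*Choice of $\beta$.* Let $\mu$ be the probability measure proportional to $e^{-\beta\|g\|^2/2}\nu$. Put
$$Y(x)=g(x)\otimes X(x)/\sqrt n,\qquad\bar Y=\mu[Y],\qquad\Delta_n(\beta)=\tfrac1n\big(\log\mathbb EZ_\beta-\mathbb E\log Z_\beta\big)\ge0 .$$
Since $\mu[\|g\|^2]=\sqrt n\langle\mathcal T,\bar Y\rangle$, Gaussian integration by parts gives
$$\mathbb E\mu[\|g\|^2]=s_1-\beta\,\mathbb E\mu[\|g\|^2]+\beta n\,\mathbb E\|\bar Y\|^2 .$$
Consequently $\Delta_n'(\beta)=\frac{\beta}{2(1+\beta)}\mathbb E\|\bar Y\|^2$.

Bounding the integrand of $Z_\beta$ by its maximum gives $\liminf\Delta_n(\beta)\ge\frac12(\beta\xi-\alpha_1\log(1+\beta))$. This diverges as $\beta\to\infty$ and as $\beta\to-1$. We can therefore fix $\beta_*$ of the appropriate sign with $\Delta_n(\beta_*)\ge1$ for large $n$.

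Let $\theta>0$ and $\eta=\frac12e^{-|\beta_*|/\theta}$. Some $\beta_n$ between $0$ and $\beta_*$ satisfies $\theta|\Delta_n'(\beta_n)|\ge\Delta_n(\beta_n)+\eta$. Otherwise, integrating the derivative of $\log(\Delta_n+\eta)$ from $0$ would give $\Delta_n(\beta_*)\le1/2$.

From now on, $\mu$ and $\bar Y$ are taken at $\beta_n$. Pass to a further subsequence along which $\beta_n\to\beta$, $\mathbb E\|\bar Y\|^2\to\rho$ and $\Delta_n(\beta_n)\to\Delta$. Then
$$\Delta+\eta\le\frac{\theta|\beta|\rho}{2(1+\beta)},\tag{4}$$
so $\beta\rho\ne0$.

Put $F=-\frac{\alpha_1}2\log(1+\beta)-\Delta$. The gradient of $\log Z_{\beta_n}$ in $\mathcal T$ is $-\beta_n\sqrt n\,\bar Y$, so the Gaussian Poincaré inequality gives $\frac1n\log Z_{\beta_n}\to F$ in probability. Also $\|\bar Y\|\le\sigma_{\max}/\sqrt n$ has a bounded fourth moment. By the Paley–Zygmund inequality, with probability bounded away from zero we have
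$$\|\bar Y\|^2\ge\rho/2,\qquad\sigma_{\max}\le K\sqrt n,\qquad\text{and }\mathcal E\text{ holds}.\tag{5}$$

*A common overlap.* Let $\delta=\rho/(16K^2)$ and $\mathcal K=\{q\in[0,1]^m:\prod q_i\ge\delta\}$. We claim that $\Phi(q)\ge F$ for some $q\in\mathcal K$.

Suppose not. Cover the compact set $\mathcal K$ by finitely many neighborhoods $O_j$ from Lemma 3.2, with associated integers $r_j$. By Markov's inequality,
$$\mathbf 1_{\mathcal E}\,\mu^{\otimes r_j}\big(\Omega^{r_j}(O_j)\big)\to0\quad\text{in probability, for each }j.\tag{6}$$

Assume (5), and consider the set $\mathcal C=\{x:\langle Y(x),\bar Y\rangle\ge\|\bar Y\|^2/2\}$. Since $\|Y\|\le K$, we have $\mu(\mathcal C)\ge\|\bar Y\|/(2K)$, which is bounded away from zero.

Every pair of points has at least one of the following properties, which we regard as colors:

- $|Q|<\delta$;
- $q_i\le-\delta$, for some specified $i$;
- the overlap lies in some specified $O_j$.

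No $r>1+1/\delta$ points of $\mathcal C$ can have all pairs of the first color. Indeed, the average of $Y$ over these points has squared norm at least $\|\bar Y\|^2/4\ge\rho/8$. On the other hand, $|\langle Y(x),Y(y)\rangle|\le K^2|Q(x,y)|$ would make that squared norm less than $K^2(1/r+\delta)<\rho/8$. Nor can $r>1+1/\delta$ unit vectors have all pairwise inner products at most $-\delta$.

By Ramsey's theorem there is thus an $R$, independent of $n$, such that every $R$-tuple in $\mathcal C$ has a subtuple in some $\Omega^{r_j}(O_j)$. Therefore
$$\mu(\mathcal C)^R\le\sum_j\binom R{r_j}\mu^{\otimes r_j}\big(\Omega^{r_j}(O_j)\big).$$
This contradicts (6) and proves the claim.

*Change of variables.* Take $q\in\mathcal K$ with $\Phi(q)\ge F$. Then each $q_i<1$, and we put $u_i=(1-q_i)/q_i$. The inequality $\Phi(q)\ge F$ reads $\xi/A\le B+2\Delta$, where
$$A=\frac{1+\beta v}{\beta P},\qquad B=\alpha_1\log\frac{1+\beta}{1+\beta(1-P)}-\sum\alpha_i\ell(u_i).$$
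By (4) and $P\ge\delta$,
$$2\Delta|A|\le16K^2\theta\max\{1,(1+\beta_*)^{-1}\}=O(\theta).$$

If $\beta>0$, put $u_1=(1+\beta(1-P))/(\beta P)$. Then $A=u_1-\sum u_i>0$ and $B=\alpha_1\ell(u_1)-\sum\alpha_i\ell(u_i)$. Hence $\xi\le\Lambda_-+O(\theta)$.

If $\beta<0$, put $u_1=(1+\beta)/(|\beta|P)$. Then $A=-1-\sum_{i=1}^Nu_i$ and $B=-\sum_{i=1}^N\alpha_i\ell(u_i)$. Hence $\xi\ge\Lambda_+-O(\theta)$.

Letting $\theta\to0$ completes the proof. ∎

## 4. Conditioning Near the Threshold

When $k=o(n)$ we have $\alpha_1=\sum\alpha_i$, and the relevant constant is
$$H=\sum\alpha_i\log(\alpha_1/\alpha_i)>0 .$$
For $\beta>0$, a two-dimensional Gaussian integral gives
$$\mathbb Ee^{-\beta(\|g(x)\|^2+\|g(y)\|^2)/2}=\big((1+\beta)^2-\beta^2Q^2\big)^{-s_1/2}\le(1+\beta)^{-s_1}\max\Big\{1-Q^2,\frac1{1+\beta}\Big\}^{-s_1/2}.\tag{7}$$
The following estimate, proved in the appendix, controls the integral of (7).

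**Lemma 4.1.** *Let $0\le k=o(n)$, and let $x,y$ be independent with law $\nu$. There is a constant $C$ such that, for each sufficiently small $\tau>0$, some $c=c(\tau)>0$, all large $n$ and all $b\in(0,1]$,*
$$\mathbb E\big[(1-Q^2)^{-s_1};\,Q^2\le\tau\big]\le1+C\sqrt\tau,\tag{8}$$
$$\mathbb E\big[\max\{1-Q^2,b\}^{-s_1/2};\,Q^2>\tau\big]\le e^{-cn}+e^{-nH/2+C\tau n}\,b^{-k/2}\big(1+\log(1/b)\big).\tag{9}$$

### 4.1. Location of the Threshold and Growth Rate

**Theorem 4.2.** *If $1\le k=o(n)$, then $(2k/n)\log\kappa\to H$ in probability. If $k\le0$, then $\kappa=\infty$ with high probability.*

*Proof.* Let $k\ge1$ and $0<\epsilon<1$. The inequality $\ell(u)\ge-\log u$ and the choice $u=a/\lambda^2$ give
$$0\le\Psi_a(\lambda)-a\big(1+\log(\lambda^2/a)\big)\le a^2/\lambda^2 .$$
Take $\lambda^2=s_1e^y$, where $y=(1+\epsilon)nH/k\to\infty$. Then
$$\Psi_{s_1}(\lambda)-\sum\Psi_{d_i}(\lambda)\ge ky-nH-o(n)=\epsilon nH-o(n).$$
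By (1) and Markov's inequality, $\sigma_{\min}\ge\epsilon nH/(4\lambda)$ with high probability. Hence $\log\kappa\le y/2+O(1)$.

For the converse, take $\log(1+\beta)=(1-\epsilon)nH/k$. By (7) and Lemma 4.1 with $\tau$ arbitrarily small, $\mathbb EZ_\beta^2/(\mathbb EZ_\beta)^2\to1$. So with high probability $e^{-\beta\sigma_{\min}^2/2}\ge Z_\beta\ge\frac12\mathbb EZ_\beta$, which gives
$$\beta\sigma_{\min}^2\le s_1\log(1+\beta)+2.\tag{10}$$
Since $\sigma_{\max}^2\ge s_1/2$ with high probability, $\kappa^2\ge\beta/(3\log(1+\beta))$. This proves the first statement.

Now let $k\le0$. Appending slices along the first mode only shrinks the zero set of $g$, so we may assume $k=0$. The same second moment argument then applies with $\log(1+\beta)=n^2$. By (10), $\sigma_{\min}\le\delta:=e^{-n^2/3}$ with high probability.

It remains to exclude $0<\sigma_{\min}\le\delta$. In that case, take a minimizer $x$ and put $x_1=g(x)/\|g(x)\|$. For every $1\le i\le N$, the contraction of $\mathcal T$ with all $x_j$, $j\ne i$, equals $\sigma_{\min}x_i$.

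The sphere in $\mathbb R^s$ has a $\delta$-net of size at most $2s(3/\delta)^{s-1}$ [8, Proposition 2.1]. If $\sigma_{\max}\le K\sqrt n$, then at some point of the product of $N$ such nets all $N$ contractions have norm at most $C\sqrt n\,\delta$. At a fixed point, these contractions have $p+1$ independent standard normal coordinates, where $p=\sum_{i=1}^N(s_i-1)$. A union bound gives probability at most
$$e^{O(n)}\delta^{-p}(C\sqrt n\,\delta)^{p+1}=e^{O(n\log n)}\delta\to0.\qquad∎$$

### 4.2. Limit Law for Fixed Excess

Now fix $k\ge1$, and define
$$M=\frac{2^{k/2}\pi^{(N-2)/2}}{k!}\cdot\frac{\Gamma\big((s_1+1)/2\big)}{\prod\Gamma(s_i/2)},\qquad\varepsilon=M^{-1/k}.$$
Stirling's formula gives $M=e^{nH/2+o(n)}$, so $\varepsilon$ is exponentially small. We will count the local minima of $\|g\|$ whose values are of order $\varepsilon$.

Let $\mathcal P$ be the product of projective spaces obtained from $\Omega$ by identifying each $x_i$ with $-x_i$. Its volume is $\prod\pi^{s_i/2}/\Gamma(s_i/2)$. We measure distance on $\mathcal P$ by the metric $\sqrt{1-Q^2}$, and call two points *separated* if their distance is at least $\varepsilon^{1/4}$.

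Let $D(x)$ be the derivative of $g$ on the tangent space at $x$, and let $J(x)=\det(D^TD)^{1/2}$. For fixed $x$, the matrix $D(x)$ is $s_1\times d$, standard Gaussian, and independent of $g(x)$. Thus $J$ is a product of independent variables $\chi_{k+1},\dots,\chi_{s_1}$. Using $\mathbb E\chi_j\,\mathbb E\chi_{j+1}=j$, we obtain
$$\mathbb EJ=2^{d/2}\frac{\Gamma((s_1+1)/2)}{\Gamma((k+1)/2)},\qquad\frac{\mathbb EJ^2}{(\mathbb EJ)^2}=\frac{\mathbb E\chi_{s_1+1}}{\mathbb E\chi_{k+1}}=O(\sqrt n).\tag{11}$$

For $a>0$, put $\beta=(a\varepsilon)^{-2}$ and
$$W_a=\Big(\frac\beta{2\pi}\Big)^{d/2}\int_{\mathcal P}e^{-\beta\|g(x)\|^2/2}J(x)\,dx .$$
By (11) and the duplication formula, uniformly for $a\le n$,
$$\mathbb EW_a=(1+o(1))\,\omega_a,\qquad\omega_a=\Gamma(k/2+1)(\sqrt2\,a)^k.\tag{12}$$
We regard $W_a^2$ as an integral over pairs of points.

**Lemma 4.3.** *For fixed $a$, $\mathbb EW_a^2\le e^{o(n)}$. Separated pairs contribute at most $\omega_a^2+o(1)$ to $\mathbb EW_a^2$. For each $\tau>0$, separated pairs with $Q^2>\tau$ contribute $o(1)$.*

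*Proof.* Fix $x,y$, and write $\widetilde{\mathbb E}$ for expectation after tilting by the exponential in (7). Under this law, the rows of the first unfolding of $\mathcal T$ are independent centered Gaussians. Their covariance is at most $I$, and equals $I$ on the orthogonal complement of $X(x)$ and $X(y)$. By Cauchy–Schwarz and (11),
$$\widetilde{\mathbb E}J(x)J(y)\le\mathbb EJ^2=O(\sqrt n)(\mathbb EJ)^2.$$

Lemma 4.1 with $b=1/(1+\beta)$ and $\tau$ arbitrarily small now gives the first statement. Inequality (9) with $b=\varepsilon^{1/2}$ gives the third. Pairs with $Q^2\le\tau$ and $\max|q_i|>n^{-1/3}$ contribute $o(1)$, by (8), Cauchy–Schwarz, and $\mathbb P(\max|q_i|>n^{-1/3})\le Ce^{-cn^{1/3}}$. In view of (8), the second statement will follow from
$$\widetilde{\mathbb E}J(x)J(y)\le(1+o(1))(\mathbb EJ)^2\qquad\text{when }\max|q_i|\le n^{-1/3}.$$

Choose orthonormal bases of $x_i^\perp$ and $y_i^\perp$ that consist of a common basis of $\{x_i,y_i\}^\perp$ and one extra vector. Each of $D(x)$ and $D(y)$ then has $m$ extra columns and $d-m$ common columns.

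Under the tilted law, the common columns of each matrix are standard Gaussian, and they are jointly independent of all extra columns. Corresponding entries of the two matrices have correlation $\prod_{j\ne i}q_j$ in the block of mode $i$. All other correlations between common columns vanish.

Write $J(x)=V_xJ'_x$. Here $V_x$ is the volume spanned by the extra columns, and $J'_x$ is the volume spanned by the common columns after projecting out the extra ones. Given all extra columns, $J'_x$ and $J'_y$ are even functions of the common columns, each distributed as $J'=\chi_{k+1}\cdots\chi_{s_1-m}$. Their Hermite expansions have no linear terms, so their conditional covariance is at most
$$n^{-2/3}\,\mathbb EJ'^2=O(n^{-1/6})(\mathbb EJ')^2.$$
With $V=\chi_{s_1-m+1}\cdots\chi_{s_1}$, we also have $\widetilde{\mathbb E}V_xV_y\le\mathbb EV^2=(1+o(1))(\mathbb EV)^2$. Since $\mathbb EV\,\mathbb EJ'=\mathbb EJ$, the required bound follows. ∎

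Next we show that $W_a$ is essentially a sum over isolated minima. Put
$$\delta=\varepsilon^{1/5},\qquad r=\varepsilon^{3/4},\qquad\mathcal L=\{x\in\mathcal P:\|g(x)\|\le n\varepsilon\}.$$
For a tangent vector $z$ at $x$, let $x\oplus z$ have components $(x_i+z_i)/\|x_i+z_i\|$. Let $B_x=\{x\oplus z:\|z\|\le r\}$.

If $\sigma_{\max}\le K\sqrt n$ and $\|z\|\le1$, multilinearity gives
$$g(x\oplus z)=g(x)+D(x)z+O(\sqrt n\|z\|^2).\tag{13}$$
Likewise, the singular values of $D(x\oplus z)$ are within $O(\sqrt n\|z\|)$ of those of $D(x)$. On $B_x$ the volume element is $(1+o(1))\,dz$. If $x\in\mathcal L$, then (13) and $nr^3=o(\varepsilon^2)$ give, uniformly on $B_x$,
$$\|g(x\oplus z)\|^2=\|g(x)+D(x)z\|^2+o(\varepsilon^2).\tag{14}$$

**Lemma 4.4.** *There is an event $\mathcal G$ of probability at least $1-e^{-cn}$ on which the following holds. We have $\sigma_{\max}\le K\sqrt n$, and $\mathcal L$ is covered by finitely many mutually separated balls $B_{x^j}$. Each center lies in $\mathcal L$ and satisfies $D(x^j)^Tg(x^j)=0$, and all singular values of $D(x^j)$ are at least $\delta$.*

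*Moreover, with $v_j=g(x^j)/\varepsilon$, the sum $S_a=\mathbf 1_{\mathcal G}\sum_je^{-\|v_j\|^2/(2a^2)}$ satisfies, for fixed $a$,*
$$\mathbb ES_a\to\omega_a,\qquad\limsup\operatorname{Var}S_a\le\omega_a .$$

*Proof.* Let $\mathcal G$ be the event that $\sigma_{\max}\le K\sqrt n$ and that $D$ has no singular value below $\delta$ anywhere on $\mathcal L$.

*Probability of $\mathcal G$.* Define $W'$ like $W_n$, so that $\beta=(n\varepsilon)^{-2}$, with two changes. Replace $J$ by $J_\delta=\det(D^TD+\delta^2I)^{1/2}$, and integrate only over points where $D$ has a singular value at most $2\delta$.

Suppose that $\sigma_{\max}\le K\sqrt n$ and that $D(x)$ has a singular value below $\delta$ for some $x\in\mathcal L$. Then $B_x$ lies in the domain of $W'$, and $J_\delta$ varies on $B_x$ by a factor $1+o(1)$. Apply (14), average over $z$ and $-z$, and use $\|Dz\|^2\le z^T(D^TD+\delta^2I)z$. The resulting Gaussian integral has all but $o(1)$ of its mass in $\|z\|\le r$, because $d\,(n\varepsilon/\delta)^2=o(r^2)$. Hence $W'\ge e^{-1/2}-o(1)$.

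On the other hand, expansion in principal minors gives $\mathbb EJ_\delta^2\le(1+\delta^2)^d\,\mathbb EJ^2$. If $D$ has a singular value at most $2\delta$, then some column is within $2\sqrt d\,\delta$ of the span of the others. At a fixed point this has probability $O(n^{3/2}\delta)$. By Cauchy–Schwarz, (11) and (12), $\mathbb EW'\le n^C\delta^{1/2}$. Markov's inequality now gives $\mathbb P(\mathcal G^c)\le e^{-cn}$.

*The balls.* Assume $\mathcal G$. If $x\in\mathcal L$ and $r/10\le\|z\|\le\delta/n$, then (13) gives
$$\|g(x\oplus z)\|\ge\delta\|z\|/2-n\varepsilon>n\varepsilon.$$
So no two points of $\mathcal L$ have distance in $[r/5,\delta/(2n)]$. The set $\mathcal L$ therefore splits into finitely many compact classes of diameter less than $r/5$, at mutual distances greater than $\delta/(2n)$. Let $x^j$ minimize $\|g\|$ on the $j$th class. It is a local minimizer on $\mathcal P$, so $D(x^j)^Tg(x^j)=0$, and the balls $B_{x^j}$ have the stated properties.

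*The moments.* By (14) and Gaussian integration, $B_{x^j}$ contributes $(1+o(1))e^{-\|v_j\|^2/(2a^2)}$ to $W_a$, uniformly in $j$. The complement of $\mathcal L$ contributes
$$\mathbb EW_a\cdot\mathbb P\big(\chi_{s_1}^2>(1+\beta)n^2\varepsilon^2\big)=o(1)$$
in expectation. Lemma 4.3 and Cauchy–Schwarz give $\mathbb E[W_a;\mathcal G^c]=o(1)$. Thus $\mathbb ES_a\to\omega_a$.

The diagonal terms of $S_a^2$ sum to at most $S_a$. The remaining terms come from separated pairs, so Lemma 4.3 bounds their expectation by $\omega_a^2+o(1)$. ∎

A small independent perturbation of $\mathcal T$ moves these minima almost independently. This lets us deduce the full limit law from two moments.

**Theorem 4.5.** *For fixed $k\ge1$ and every $t>0$,*
$$\mathbb P\big(\sigma_{\min}>tM^{-1/k}\big)\to e^{-t^k},\qquad\mathbb P\big(\kappa\le t\sqrt{\Lambda_+n}\,M^{1/k}\big)\to e^{-t^{-k}} .$$

*Proof.* The second limit follows from the first and Theorem 3.3.

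Fix $a\ge2$. Let $\mathcal T'$ be an independent copy of $\mathcal T$, with contraction map $g'$. The tensor $\mathcal T+a\varepsilon\mathcal T'$ has the law of $\sqrt{1+a^2\varepsilon^2}\,\mathcal T$, so we may study its smallest value instead.

Assume $\mathcal G$ and $\sigma_{\max}(\mathcal T')\le K\sqrt n$. Outside $\mathcal L$, we have $\|g+a\varepsilon g'\|\ge n\varepsilon/2$. On $B_{x^j}$, (13) gives
$$(g+a\varepsilon g')(x^j\oplus z)=\varepsilon v_j+a\varepsilon g'(x^j)+D(x^j)z+o(\varepsilon).$$
Let $\gamma_j$ be the projection of $g'(x^j)$ onto the orthogonal complement of the range of $D(x^j)$. This complement has dimension $k$ and contains $v_j$. The least squares minimizer $z$ has norm at most $a\varepsilon K\sqrt n/\delta<r$. So the minimum over $B_{x^j}$ is $\varepsilon\|v_j+a\gamma_j\|+o(\varepsilon)$, uniformly in $j$.

It therefore suffices to show, for each $t>0$, that
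$$\mathbb P\big(\min_j\|v_j+a\gamma_j\|>t\big)\to e^{-t^k}\qquad\text{as }n\to\infty\text{ and then }a\to\infty.$$

Condition on $\mathcal T$. Each $\gamma_j$ is standard normal in a $k$-dimensional space. Hence $p_j=\mathbb P(\|v_j+a\gamma_j\|\le t\mid\mathcal T)$ equals $t^k/\omega_a$ times the average of $e^{-\|u-v_j\|^2/(2a^2)}$ over the ball $\|u\|\le t$. In particular $p_j\le t^k/\omega_a$.

Put $a_\pm=a(1\mp1/a)^{-1/2}$. The inequality $2|\langle u,v_j\rangle|\le\|v_j\|^2/a+at^2$ gives
$$e^{-t^2/a}\,t^kS_{a_-}/\omega_a\le\sum_jp_j\le e^{t^2/a}\,t^kS_{a_+}/\omega_a .$$
By Lemma 4.4 and Chebyshev's inequality, $\sum_jp_j\to t^k$ in probability in the iterated limit. Since $\max_jp_j\to0$, also $\prod_j(1-p_j)\to e^{-t^k}$.

It remains to show that, for fixed $a$, the conditional probability that none of these events occurs differs from $\prod_j(1-p_j)$ by $o(1)$ in probability. For any $A>0$, the indices with $\|v_j\|>A$ satisfy
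$$\sum_{\|v_j\|>A} p_j\le C_{a,t}\,e^{-A^2/(8a^2)}S_{2a},$$
so they are negligible as $A\to\infty$.

The number of other indices is at most $e^{1/2}S_A$, which is bounded in probability. By the last statement of Lemma 4.3, with parameter $A$, the maximum of $|Q(x^j,x^l)|$ over distinct such indices tends to zero in probability. The cross-covariance of $\gamma_j$ and $\gamma_l$ has norm at most $|Q(x^j,x^l)|$. The joint law of these boundedly many $k$-dimensional vectors is thus within $o(1)$ of the product law in total variation. Letting $A\to\infty$ finishes the proof. ∎

## 5. Examples

Table 1 evaluates Theorem 3.3 for size $\alpha s\times s\times s$. The entries come from the formulas for $\Lambda_\pm$ and are not simulations. The usual Gordon bound $\sqrt\alpha-2$ on $\sigma_{\min}/\sqrt s$ is positive only in the last column, where it equals $1.16$.

**Table 1.** Limits for Gaussian tensors of size $\alpha s\times s\times s$.

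| $\alpha$ | 2.5 | 3 | 4 | 10 |
|---|---|---|---|---|
| $\sigma_{\max}/\sqrt s$ | 3.43 | 3.58 | 3.84 | 4.99 |
| $\sigma_{\min}/\sqrt s$ | 0.0312 | 0.124 | 0.339 | 1.43 |
| $\kappa$ | 110 | 29.0 | 11.3 | 3.49 |

For size $(2s-1)\times s\times s$ we have $k=1$, $M\sim2^{s-1}\sqrt s$ and $\sqrt{\Lambda_+}\approx3.27$. By Theorem 4.5, $2^{s-1}\sqrt s\,\sigma_{\min}$ converges to a standard exponential variable. For a square Gaussian matrix, in contrast, $\mathbb P(\sqrt s\,\sigma_{\min}>t)\to e^{-t-t^2/2}$ [4].

The appendix of [6] bounds the relative error of the right-hand sides computed by pairwise perturbation, in the longest mode, by $O(\epsilon^2\kappa)$. Here $\epsilon$ is the relative change in the factor columns. For Gaussian tensors with $\alpha_1>\sum\alpha_i$, Theorem 3.3 makes this $O(\epsilon^2)$ with a constant independent of the dimensions. For $k=o(n)$, Theorem 4.2 shows that the same bound cannot give such a constant.

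## 6. Conclusion

We have described the condition number of a Gaussian tensor for all formats of fixed order with comparable dimensions. It is infinite up to the threshold, exponentially large with a Fréchet law at fixed excess, and convergent at proportional excess.

When $k\to\infty$ with $k=o(n)$, we obtain only the asymptotics of $\log\kappa$. Our proofs also rely on Gaussian entries. We leave open whether the same limits hold for other distributions, and whether any tensor of size $(2s-1)\times s\times s$ has a condition number subexponential in $s$.

## 7. Appendix: Integral Estimates

### 7.1. Proof of Lemma 2.2

Let $f$ be the density of $\|h\|$, and put $b=s-1$. Stirling's formula gives $f(r)\le C(r^2/b)^{b/2}e^{(b-r^2)/2}$. Hence
$$e^{\lambda r-\lambda^2/2}f(r)\le Ce^{\phi(r)},\qquad\phi(r)=-\tfrac12(r-\lambda)^2+\tfrac b2+\tfrac b2\log(r^2/b).$$
The function $\phi$ has maximum $\Psi_b(\lambda)/2$, attained at $r=\lambda(1+u)$ where $\lambda^2u(1+u)=b$. Since $\phi''\le-1$, integration gives the first bound.

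Similarly, $e^{-\lambda r}rf(r)\le C\sqrt s\,e^{\psi(r)}$, where $\psi(r)=-\lambda r+\frac s2\log(r^2/s)+\frac12(s-r^2)$. Let $\lambda^2u(1+u)=s$ and $r_*=\lambda u$. Then $\psi(r_*)=-\Psi_s(\lambda)/2$. The inequality $t^2-1\ge2(t-1)$ gives
$$\psi(r_*t)-\psi(r_*)\le s(1-t+\log t).$$
The second bound follows from $\int_0^\infty e^{s(1-t+\log t)}\,dt/t=\Gamma(s)(e/s)^s\le C/\sqrt s$. ∎

### 7.2. Proof of Lemma 4.1

The $q_i$ are independent, with densities at most $C\sqrt n\,(1-q_i^2)^{d_i/2-1}$. The even moments of $\sqrt{s_i}\,q_i$ are at most those of a standard normal, so $\mathbb Ee^{ts_iq_i^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$.

If $Q^2\le\tau\le1/2$, then $Q^2\le\sqrt\tau\,|q_2q_3|$, and so
$$(1-Q^2)^{-s_1}\le e^{2s_1Q^2}\le e^{\sqrt\tau\,s_1(q_2^2+q_3^2)}.$$
This proves (8).

For (9), put $w_i=1-q_i^2$ and $w=1-Q^2$, so that $w\ge\max_iw_i$. On $Q^2>\tau$ each $q_i^2>\tau$, so the change of variables costs a factor depending only on $\tau$. Since $s_1=d+k$, the left side of (9) is at most
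$$C_\tau n^{m/2}\int_{w<1-\tau}\prod(w_i/w)^{d_i/2-1}\,\max\{w,b\}^{-m-k/2}\,dw_2\cdots dw_N .$$

On the compact set $\tau\le w\le1-\tau$, the ratio $\min_iw_i/w$ is bounded away from $1$. Indeed, $w_2=w_3=w$ would force $1-w\le(1-w)^2$. Since $k=o(n)$, this region contributes at most $e^{-cn}$.

On $w<\tau$, we have $\sum w_i\le-\log(1-w)\le w/(1-\tau)$. The weighted arithmetic-geometric mean inequality then bounds the product in the integrand by $e^{-nH/2+O(\tau n)+o(n)}$. The remaining integral is at most
$$b^{-k/2}\int_0^1\max\{t,b\}^{-m}\,mt^{m-1}\,dt=b^{-k/2}\big(1+m\log(1/b)\big).$$
This proves (9). ∎
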